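# How Many Inner Iterations Does the Double-Loop Algorithm Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The double-loop algorithm of Yuille [16] decreases the Bethe free energy provided its inner loop is run to convergence, which in general takes infinitely long. We ask what happens when the inner loop is stopped after a fixed number $K$ of sweeps. The answer is governed by the strength $J$ of the strongest single edge. The size of the graph, its degrees, the number of states and the evidence play no role. We first prove that each sweep multiplies the error of the inner loop by at most $\tanh^2J$. Next we prove that $K\ge(8J+4)\cosh^2J$ sweeps give convergence to a stationary point from every starting point, and that one sweep is enough if $J\le1/9$. If large outer steps are capped, then $1+9\cosh^2J$ sweeps suffice. This order is optimal: for large $J$, both versions can oscillate forever with $0.34\cosh^2J$ sweeps. Finally, for every $K$ we construct a tree on which the uncapped algorithm fails from almost every starting point.

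## 1 Introduction

The fixed points of belief propagation (BP) are the stationary points of the Bethe free energy [15], but BP need not converge. The double-loop algorithm [16], and its refinement by Heskes, Albers and Kappen [5], avoid this by solving a sequence of convex problems, each with an inner loop.

Any implementation must cut the inner loop short. The beliefs then violate their constraints and the descent argument no longer applies. The speed of the inner loop was left open in [16]. Werner [14] pointed out that no guarantee is known for a finite number of inner iterations, and remarked that this does not seem to matter in practice.

We ask how many sweeps are needed for *the whole algorithm to converge*, when the constraints hold only in the limit. We show that this number is bounded independently of the graph, and that it grows as $e^{(2+o(1))J}$. For the capped algorithm we determine it up to a constant factor.

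Section (2) defines the truncated algorithm. Section (3) analyzes one sweep and obtains the rate of the inner loop. In Section (4) we prove convergence, and in Section (5) we prove the lower bounds. Section (6) discusses the relationship to BP and to earlier work.

## 2 The Bethe Free Energy and the Truncated Algorithm

### 2.1 The Two Loops

Consider a finite graph whose node $i$ has $n_i\ge1$ neighbours and finitely many states. The potentials $\psi_i,\psi_{ij}$ are positive. The model has *strength* at most $J>0$ if, for all edges and states,

$$\psi_{ij}(x,y)\psi_{ij}(x',y')\le e^{4J}\psi_{ij}(x,y')\psi_{ij}(x',y).\tag{1}$$

For an Ising model, $\psi_{ij}=e^{J_{ij}x_ix_j}$, this says $|J_{ij}|\le J$. We set

$$\rho=\tanh J,\qquad \kappa=\cosh^2J=1/(1-\rho^2).$$

Distributions $b=\{b_{ij},b_i\}$ are *consistent* if each $b_{ij}$ has marginals $b_i,b_j$. Their Bethe free energy is

$$F(b)=\sum_{ij}\sum_{x_i,x_j}b_{ij}\log\frac{b_{ij}}{\psi_{ij}\psi_i\psi_j}-\sum_i(n_i-1)\sum_{x_i}b_i\log\frac{b_i}{\psi_i}.$$

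Let $D$ denote the Kullback-Leibler divergence. Given the previous node beliefs $q=\{q_i\}$, which we call the *anchor*, the algorithm of [16] solves the convex problem

$$\Phi(q)=\min_{b\ \mathrm{consistent}}\Big\{F(b)+\sum_in_iD(b_i\|q_i)\Big\}.\tag{2}$$

The objective is a sum of negative entropies and linear terms. So its minimizer $b^*(q)$ is unique, positive, and analytic in $q$.

We write the Lagrange multipliers $\lambda_{ji}$ of [16] as $c_{ij}(x_i)=\psi_i(x_i)e^{-\lambda_{ji}(x_i)}$, taken up to constant factors. A *state* $(c,q)$ determines beliefs

$$p_{ij}=\frac{\psi_{ij}c_{ij}c_{ji}}{Z_{ij}},\qquad p_i=\frac{\psi_iq_i^{n_i}}{Z_i\prod_jc_{ij}},$$

where the $Z$'s normalize. The dual energy is $G=-\sum\log Z_{ij}-\sum\log Z_i$. For consistent $b$ the multipliers cancel, and we get

$$F(b)+\sum_in_iD(b_i\|q_i)=G+R(b),\qquad R(b)=\sum_{ij}D(b_{ij}\|p_{ij})+\sum_iD(b_i\|p_i).\tag{3}$$

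A *scaling* of $\psi_{ij}$ is a distribution of the form $\psi_{ij}(x,y)a(x)a'(y)$. Exactly one scaling has given positive marginals [12], and it depends analytically on them. Let $\hat b$ be the consistent family of scalings with $\hat b_i=p_i$. We measure the error of the inner loop in two ways:

$$\Gamma=\Phi(q)-G=\min_bR(b)=R(b^*(q)),\qquad E=R(\hat b)\ge\Gamma.$$

If $\Gamma=0$ and $p_i=q_i$ for all $i$, then $p$ is a stationary point of $F$.

### 2.2 Truncation

The inner loop is coordinate ascent on $G$. As in [5], we maximize over all the multipliers at one node together, which can be done in closed form. Let $m_{ji}(x_i)=\sum_{x_j}\psi_{ij}c_{ji}$. The *update* of node $i$ is

$$g_i\propto\Big(\psi_i\,q_i^{n_i}\prod_jm_{ji}\Big)^{1/(n_i+1)},\qquad c_{ij}\leftarrow g_i/m_{ji}.\tag{4}$$

Let $\mu_{ij}$ be the marginal of $p_{ij}$ at $i$ just before this update. Then $g_i$ is the normalized geometric mean of $p_i$ and the $\mu_{ij}$. The update replaces $p_i$ by $g_i$ and $p_{ij}$ by $p_{ij}g_i/\mu_{ij}$.

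A *sweep* updates every node once, in any order, and costs about as much as one iteration of BP. A *round* consists of $K$ sweeps followed by the *outer step* $q_i\leftarrow p_i$. The multipliers are kept from one round to the next.

## 3 The Inner Loop

Our estimates rest on an inequality for a single edge.

**Theorem 1.** *Let $p,p'$ be scalings of a potential satisfying equation (1). Suppose their first marginals agree, and call their second marginals $\mu,\mu'$. Then $D(p'\|p)\le\kappa D(\mu'\|\mu)$.*

**Proof.** Under any scaling, equation (1) shows that changing $x$ changes the conditional odds of an event about $y$ by a factor of at most $e^{4J}$. Its conditional probability therefore changes by at most $\rho$. So the operator $Tv=\mathbb E[v(y)|x]$ contracts the oscillation of $v$ by the factor $\rho$, and so does its adjoint. The eigenvalues of $T^*T$ on functions of mean zero are thus at most $\rho^2$. For such functions,

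$$\mathbb Ev^2-\mathbb E(Tv)^2\ge\mathbb Ev^2/\kappa.\tag{5}$$

Let $p^t$ be the scaling with the common first marginal and with second marginal $\mu^t=\mu+t(\mu'-\mu)$. Take expectations under $p^t$, and write $\partial_t\log p^t=w=u(x)+v(y)$ with $\mathbb Ev=0$. The marginal conditions give $\mathbb E[w|x]=0$, so that $w=v-Tv$. They also give $\mathbb E[w|y]=s$, where $s=(\mu'-\mu)/\mu^t$.

For $\phi(t)=D(p^t\|p)$ we find

$$\phi''=\mathbb E[sv]=\mathbb E[wv]\ge\mathbb Ev^2/\kappa,$$

by equation (5). Cauchy-Schwarz applied to $\mathbb E[sv]$ now gives $\phi''\le\kappa\,\mathbb Es^2$. But $\mathbb Es^2$ is the second derivative of $D(\mu^t\|\mu)$. Both divergences vanish, together with their first derivatives, at $t=0$. Integrating twice proves the theorem. ∎

Next we analyze a sweep, allowing the anchor to have just moved. For families of functions on the nodes we write

$$\langle f,f'\rangle=\sum_in_i\sum_{x_i}f_if'_i,\qquad\|f\|^2=\langle f,f\rangle.$$

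**Theorem 2.** *Start from a state with beliefs $p$. Replace its anchor $q$ by distributions $qe^{\delta}$ (possibly $\delta=0$) and perform one sweep. Mark the new state by primes, let $g_i$ be its node beliefs, and put*

$$S=\sum_i\Big\{D(g_i\|p_i)+\sum_jD(g_i\|\mu_{ij})\Big\}.$$

*Then, for every consistent $b$,*

$$R'(b)+S=R(b)+\langle g-b,\delta\rangle,\tag{6}$$

$$\|\sqrt g-\sqrt b\|^2\le3\,(R'(b)+S),\tag{7}$$

$$E'\le(\kappa-1)S.\tag{8}$$

**Proof.** Put $w_i=\log(p_i/g_i)+\sum_j\log(\mu_{ij}/g_i)$. The changes at node $i$ add $\sum_{x_i}b_iw_i$ to $R(b)$. The contribution of $i$ to $S$ is $-\sum_{x_i}g_iw_i$. By equation (4), $w_i+n_i\delta_i$ is independent of $x_i$. This proves equation (6).

Now take an edge on which $i$ is updated before $j$. Let $\bar p$ be its belief between the two updates. Then $\bar p$ has marginals $g_i,\mu_{ji}$, and $p'_{ij}=\bar p\,g_j/\mu_{ji}$. Put

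$$s=D(g_j\|\mu_{ji})=D(p'_{ij}\|\bar p),\qquad r=D(b_{ij}\|p'_{ij}).$$

The Hellinger distance $h(a,a')=\{\sum(\sqrt a-\sqrt{a'})^2\}^{1/2}$ satisfies $h^2\le D$ and does not increase under marginalization. Hence $h(g_j,b_j)\le\sqrt r$ and $h(g_i,b_i)\le h(\bar p,b_{ij})\le\sqrt r+\sqrt s$. Squaring and summing over the edges gives equation (7).

Finally, let $\hat b_{ij}$ be the scaling with marginals $g_i,g_j$. By Theorem 1,

$$D(\hat b_{ij}\|p'_{ij})=D(\hat b_{ij}\|\bar p)-s\le(\kappa-1)s.$$

Summing gives equation (8). ∎

**Corollary 1.** *With a fixed anchor, every sweep multiplies $\Gamma$ by at most $\rho^2$. More generally, number the sweeps after a change of anchor by $k=1,2,\dots$, and put $Z=R_1(b)+S_1$ for any consistent $b$. Then*

$$\Gamma_k+S_k\le\rho^{2k-2}Z,\qquad\Gamma_k\le\rho^{2k}Z,\qquad E_k\le\kappa\rho^{2k}Z.\tag{9}$$

**Proof.** Equation (8) gives $\Gamma_k\le E_k\le(\kappa-1)S_k$, and hence $\Gamma_k\le\rho^2(\Gamma_k+S_k)$. If the anchor has not moved, equation (6) gives $\Gamma_k+S_k=\Gamma_{k-1}$. Also $\Gamma_1+S_1\le Z$. The claims follow by induction, using $\kappa-1=\kappa\rho^2$. ∎

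## 4 Convergence with a Fixed Number of Sweeps

In this section we observe the state $(c,q)$ just before each outer step. A superscript $+$ marks the next such state, and $\delta=\log(q^+/q)$. For $L\ge0$ we will use

$$t^2\le(2+L)(t+e^{-t}-1),\qquad t\le L.\tag{10}$$

This is clear for $t\le0$. For $t\ge0$ it follows from $t-2+(2+t)e^{-t}\ge0$, whose left side is increasing and vanishes at zero.

### 4.1 The Original Outer Step

The free energy of $\hat b$ need not decrease by the usual argument. We show that the dual energy plus twice the error $E$ does.

**Theorem 3.** *Suppose that $K\ge(8J+4)\cosh^2J$, or that $J\le1/9$ and $K\ge1$. Then, from every initial state and for any sweep orders, the state converges. The limiting beliefs are a stationary point of the Bethe free energy.*

**Proof.** We first bound the steps. Let $d(a,a')$ be the oscillation of $\log(a/a')$. By equation (1), any two possible values of $m_{ji}$ are within distance $4J$. Let $\mathcal B_i$ be the convex hull, in logarithmic coordinates, of all possible products $\psi_i\prod_jm_{ji}$. Its diameter is at most $4Jn_i$.

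By equation (4), each round multiplies $d(q_i,\mathcal B_i)$ by at most $n_i/(n_i+1)$. So $\log q$ and $\log c$ stay bounded modulo constants. After finitely many rounds we have $d(q_i,\mathcal B_i)\le4J$ for all $i$. From then on, every update satisfies

$$|\log(g_i/q_i)|\le d(g_i,q_i)\le4J.\tag{11}$$

Put $A=\sum_in_iD(p_i\|q_i)$. By equation (3),

$$\Psi:=G+2E=F(\hat b)+A+E.$$

Since $q_i^+=\hat b_i$, we have $G^+\le\Phi(q^+)\le F(\hat b)$. Therefore

$$\Psi^+\le\Psi-(A+E)+2E^+.\tag{12}$$

To bound $E^+$, apply Theorem 2 to the next sweep with $b=\hat b$. Equations (6,7,11) and Cauchy-Schwarz give

$$Z=E+\langle g-q^+,\delta\rangle\le E+\sqrt{3Z}\,(1+e^{2J})\,\|\sqrt{q^+}\,\delta\|.$$

Equations (10,11) give $\|\sqrt{q^+}\delta\|^2\le(2+4J)A$. Since $(1+e^{2J})^2=4\kappa e^{2J}$, we obtain

$$Z\le2E+24\kappa e^{2J}(1+2J)A.$$

By equation (9), $E^+\le\theta(A+E)$, where

$$\theta=24\kappa^2e^{2J}(1+2J)\rho^{2K}\le24e^{8J-K/\kappa}.$$

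The first hypothesis gives $\theta\le24e^{-4}<0.44$. Under the second, direct evaluation gives $\theta<0.47$. In both cases equation (12) becomes

$$\Psi-\Psi^+\ge0.06\,(A+E).\tag{13}$$

Hence $A+E\to0$.

To obtain a single limit we use the following result of Absil, Mahony and Andrews [1]. A bounded sequence $z$ converges if, for some real analytic $\Psi$ and $\sigma>0$, it eventually satisfies $\Psi-\Psi^+\ge\sigma|\nabla\Psi(z)|\,|z^+-z|$, with $z^+=z$ whenever $\Psi^+=\Psi$.

Take $z=(\log c,\log q)$ modulo constants. The partial derivatives of $G$ are $p_i-\sum_{x_j}p_{ij}$ and $n_i(q_i-p_i)$. By Pinsker's inequality they are $O(\sqrt{A+E})$. Also $|\nabla E|=O(\sqrt E)$ on compact sets, because $E$ is smooth and nonnegative.

An update in sweep $k$ changes $\log c_{ij}$ by $\log(g_i/\mu_{ij})=O(\sqrt{S_k})$, and $S_k\le Z$. Moreover $\delta=O(\sqrt A)$. So $|\nabla\Psi|$ and $|z^+-z|$ are both $O(\sqrt{A+E})$, and equation (13) gives convergence. The limit has $A=E=0$, so it is stationary. ∎

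### 4.2 A Capped Outer Step

The factor $8J+4$ can be removed by limiting large outer steps. In the *capped algorithm*, $q_i^+$ minimizes $D(p_i\|q_i^+)$ over distributions with $|\log(q_i^+/q_i)|\le1/12$. Explicitly, $q_i^+(x)$ is the median of

$$e^{-1/12}q_i(x),\qquad s_ip_i(x),\qquad e^{1/12}q_i(x),$$

where $s_i$ is chosen to normalize.

**Theorem 4.** *If $K\ge1+9\cosh^2J$, the conclusion of Theorem 3 holds for the capped algorithm. The cap is active in only finitely many rounds.*

**Proof.** Put $b=b^*(q)$, $H=\|\sqrt p-\sqrt b\|^2$ and $A=\langle p,\delta\rangle$. Optimality of $q_i^+$ in the feasible direction $q_i-q_i^+$ gives $\sum p_ie^{-\delta_i}\le1$. So equation (10) yields $\|\sqrt p\,\delta\|^2\le\frac{25}{12}A$.

Using $b$ as a candidate in equation (2) for the new anchor, we get

$$\Phi^+-\Phi\le-A+\langle p-b,\delta\rangle\le-A+2\sqrt H\,\|\sqrt p\,\delta\|+\frac H{12}\le-\frac A2+5H.\tag{14}$$

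Next, $\|\sqrt b\,\delta\|^2\le\frac{25}6A+\frac1{72}H$ by the triangle inequality. For the next sweep write $g-b=2\sqrt b(\sqrt g-\sqrt b)+(\sqrt g-\sqrt b)^2$. Equations (6,7) give

$$Z\le\Gamma+2\sqrt{3Z}\,\|\sqrt b\,\delta\|+\frac Z4\le\Gamma+\frac Z2+12\|\sqrt b\,\delta\|^2.$$

Hence $Z\le2\Gamma+100A+H$.

Now apply equation (7) to the last sweep, with $b^*(q^+)$ in place of $b$. By equation (9),

$$\Gamma^++6H^+\le19\rho^{2K-2}Z\le19e^{-9}Z\le Z/400.$$

Together with equation (14), this shows that $\Psi=\Phi+\Gamma+6H$ satisfies, from every state,

$$\Psi-\Psi^+\ge(A+\Gamma+H)/4.\tag{15}$$

The states remain bounded. Indeed, each ratio $q_i^+(x)/q_i^+(x')$ lies between its old value and its uncapped new value. So for a fixed $\beta\in\mathcal B_i$ we have $d(q_i^+,\beta)\le\max\{d(q_i,\beta),4Jn_i\}$.

It follows that $A\to0$, so $\delta\to0$, and eventually $q_i^+=p_i$. The gradient of $\Phi$ has components $n_i(q_i-b_i)=O(\sqrt{A+H})$. The functions $\Gamma$ and $H$ are analytic and nonnegative. The last part of the proof of Theorem 3 now applies, with equation (15) in place of equation (13). ∎

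The two algorithms agree near a fixed point. So we also obtain a local result for the original algorithm.

**Corollary 2.** *Fix the sweep order and let $K\ge1+9\cosh^2J$. An isolated fixed point of either algorithm is asymptotically stable if and only if its beliefs are a local minimum of $F$.*

**Proof.** By equation (15), $\Psi$ decreases strictly except at fixed points. So an isolated fixed point is asymptotically stable exactly when it minimizes $\Psi$ locally. We have $\Psi\ge\Phi$, with equality at the optimal multipliers, so this holds exactly when its anchor minimizes $\Phi$ locally. Finally, $\Phi(q)\ge F(b^*(q))$ and $\Phi(\{b_i\})\le F(b)$, with equality at the fixed point. So local minima of $\Phi$ and of $F$ correspond. ∎

## 5 When Truncation Fails

We first note that the node beliefs cannot converge unless the whole state does. The bounds on $q$ in Section (4) hold for every $K$. So if $q$ converges then $\delta\to0$, and equations (6,9) give $\Gamma^+\le\rho^2(\Gamma+o(1))$. Thus $\Gamma\to0$, and the beliefs tend to a stationary point. The multipliers converge too, since the edge beliefs determine them.

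Our examples are Ising models with $x_i=\pm1$ and $\psi_i=1$. Write $c_{ij}\propto e^{u_{ij}x_i}$, $q_i\propto e^{y_ix_i}$ and $g_i\propto e^{\xi_ix_i}$. With $f_{ij}(u)=\operatorname{artanh}(\tanh J_{ij}\tanh u)$, equation (4) becomes

$$\xi_i=\frac{n_iy_i+\sum_jf_{ij}(u_{ji})}{n_i+1},\qquad u_{ij}\leftarrow\xi_i-f_{ij}(u_{ji}).\tag{16}$$

### 5.1 The Order $\cosh^2J$ is Necessary

**Theorem 5.** *Fix $0<\tau<\frac12\log2=0.346\ldots$. For every sufficiently large $K$ there are an Ising model with $K=\tau\cosh^2J$, a sweep order and an initial state for which neither algorithm converges.*

**Proof.** Put $\epsilon=1-\rho$, so that $2K\epsilon\to\tau$. Take the complete bipartite graph with $n=\lfloor1/(a\epsilon)\rfloor$ nodes on each side, where $a>0$ will be chosen below. Give the edges of one perfect matching coupling $-J$, and all other edges coupling $J$. Sweep the left side and then the right side.

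We use symmetric states. The anchor fields on the two sides are $\epsilon Y_L$ and $\epsilon Y_R$. The side updated most recently has multiplier fields $u$ on the matching and $\epsilon V$ elsewhere. On bounded sets,

$$\operatorname{artanh}(\rho\tanh u)=u-\tfrac\epsilon2\sinh2u+O(\epsilon^2).$$

So updating the side with anchor $\epsilon Y_*$ gives $\xi=\epsilon X$, where

$$X=Y_*+V-au+O(\epsilon),\qquad V\leftarrow Y_*-au+O(\epsilon),$$

$$u\leftarrow u+\epsilon\big(X-\tfrac12\sinh2u\big)+O(\epsilon^2).$$

Put $Y=(Y_L+Y_R)/2$. From the second half-sweep of a round onward, $X=2Y-2au+O(\epsilon)$. The $2K$ half-sweeps are therefore an Euler scheme for

$$\dot u=2Y-2au-\tfrac12\sinh2u.$$

Uniformly on compact sets, the action of a round on $(Y,u)$ tends to

$$T_a(Y,u)=\big(2Y-2au(\tau),\,u(\tau)\big).$$

The new value of $Y_L-Y_R$ tends to zero, and that of $V$ tends to $Y_R-au(\tau)$. The outer steps are $O(\epsilon)$, so the cap is inactive.

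The map $T_a$ is odd, analytic and injective. Its Jacobian determinant is

$$2\exp\Big\{-\int_0^\tau(2a+\cosh2u(t))\,dt\Big\}.\tag{17}$$

Let $\gamma=e^{-(2a+1)\tau}$. At the origin the determinant is $2\gamma$ and the trace is $2+\gamma-4a(1-\gamma)/(2a+1)$. Choose $a_0$ so that $\gamma=1/2$. Then $a_0>1/2$, and the trace lies in $(3/2,2)$. So the eigenvalues are $e^{\pm i\alpha}$ with $0<\alpha<\pi/4$.

Since $e^{2i\alpha},e^{4i\alpha}\ne1$, a linear and then a cubic change of coordinates put $T_{a_0}$ in the Neimark-Sacker normal form [7]:

$$z\mapsto e^{i\alpha}z(1+\eta|z|^2)+O(|z|^5).$$

Its log-Jacobian is $4\operatorname{Re}\eta\,|z|^2+O(|z|^4)$. By equation (17), the quadratic part of the original log-Jacobian is nonpositive and not identically zero. The change of coordinates adds a term $k(z)-k(e^{i\alpha}z)$, with $k$ quadratic, and this averages to zero on circles. Hence $\operatorname{Re}\eta<0$.

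So $T_{a_0}$ maps a small closed disc into its interior, and the origin is the only fixed point in this disc. Both properties persist when $a$ is slightly smaller than $a_0$. For such $a$ the origin repels, because $2\gamma>1$. Removing a small open ellipse around it leaves a compact annulus which contains no fixed point and is mapped into its own interior.

Consider the states with $(Y,u)$ in this annulus, $|Y_L-Y_R|\le1$, and $|V|$ below a large constant. For large $K$ a round maps this set into itself. It also moves every point of the set by an amount bounded away from zero. None of these states converges. ∎

### 5.2 Failure on Trees

On a tree, the Bethe free energy has a single stationary point and BP finds it in finitely many steps. Even so, no fixed number of sweeps is safe.

**Theorem 6.** *For every $K\ge1$ there is an Ising model on a tree, with positive couplings, such that for every fixed sweep order the uncapped algorithm fails to converge from almost every initial state.*

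**Proof.** Join three paths of length $\ell=8K$ at a common endpoint, and call the result the spider. Its non-tip nodes have degrees $d_i\in\{2,3\}$. Attach extra leaves to these nodes until $n_i+1=Md_i$, where $M$ is a large integer. Attach $M'$ extra leaves to each tip.

We show that the zero state is linearly unstable. Eigenvalues are continuous, so it suffices to treat a limiting case. First set the couplings of the extra leaves to zero, which makes the spider variables autonomous. Then let $M'\to\infty$, and let $\rho\to1$ on the spider. In the limit $\xi=y$ at the tips, and we restrict to the invariant subspace where $y=0$ there.

For an edge $e$ with $i$ updated before $j$, put $v_e=u_{ji}$ and $(B\xi)_e=\xi_j-\xi_i$. Let $(C\xi)_i$ be the sum of $\xi$ over the earlier neighbours of $i$, and let $\Delta=\operatorname{diag}(d_i)$. By equation (16), the linearized sweep is

$$\xi=y+M^{-1}\Delta^{-1}(C\xi-y-B^Tv),\qquad v\leftarrow v+B\xi.$$

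Put $s=M^{-1/2}$ and $w=sv$. Iterating $K$ times and setting $y\leftarrow\xi$, we find that a round acts on $(y,w)$ as $I+sT_1+s^2T_2+O(s^3)$, where

$$T_1(y,w)=(-\Delta^{-1}B^Tw,\ KBy),$$

$$T_2(y,w)=\big(\Delta^{-1}\{C-I-(K-1)B^TB\}y,\ -KB\Delta^{-1}B^Tw\big).$$

Let $\varphi=\cos(\pi r/2\ell)$ at distance $r$ from the centre. Then $B^TB\varphi=\sigma\Delta\varphi$ with $\sigma=1-\cos(\pi/2\ell)$. This eigenvalue is simple by Perron-Frobenius, since $\varphi$ is positive away from the tips. Direct summation gives

$$\varphi^T\Delta\varphi=3\ell,\qquad\varphi^T\varphi=\frac{3\ell-1}2,\qquad\varphi^TC\varphi=\frac{3\ell(1-\sigma)}2.$$

The operator $T_1$ is skew-adjoint for the squared norm $Ky^*\Delta y+w^*w$. It has a simple eigenvalue $i\omega$, where $\omega^2=K\sigma$, with eigenvector $(\varphi,KB\varphi/i\omega)$. The Rayleigh quotient $\nu$ of $T_2$ at this vector satisfies

$$2\nu=\frac{\varphi^T(C-I)\varphi}{3\ell}-(2K-1)\sigma.$$

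By first-order perturbation theory, the round has an eigenvalue $\zeta=1+i\omega s+\nu s^2+O(s^3)$. Hence

$$|\zeta|^2=1+s^2\Big\{\frac1{6\ell}-\Big(K-\frac12\Big)\sigma\Big\}+O(s^3).$$

The bracket is positive, because $\sigma\le\pi^2/(8\ell^2)$ and $\ell=8K$. So $|\zeta|>1$ for large $M$. We now choose $M'$ large, $\rho$ close to one, and small positive couplings for the extra leaves. At each stage there are finitely many relevant sweep orders, so one model serves for all of them.

Next we check that the nonlinear round is a local diffeomorphism of the variables $(v,y)$ on the whole tree. With $y$ fixed, an update maps incoming fields $u_{ji}$ to outgoing fields $u_{ij}$. Its Jacobian is

$$\Big(\frac{\mathbf 1\mathbf 1^T}{n_i+1}-I\Big)\operatorname{diag}(f'_{ij}),$$

which is invertible. So the sweeps define a local diffeomorphism $(v,y)\mapsto(v^+,y)$.

In the last sweep, equation (16) gives $\xi_i=n_iy_i-\sum_ju_{ij}$. Here $u_{ij}=v_e^+$ if $j$ is earlier than $i$, and $f_{ij}(u_{ij})=\xi_j-v_e^+$ if $j$ is later. So at fixed $v^+$ the matrix $\partial\xi/\partial y$ is triangular with diagonal entries $n_i$. This proves the claim.

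The centre-stable manifold theorem [11] now shows that the states whose orbits stay near zero lie on a submanifold of positive codimension. Its preimages under all iterates of the round form a null set. Zero is the only possible limit, since BP has a unique fixed point on a tree. ∎

## 6 Discussion

### 6.1 Single Loops and BP

With $K=1$ there is only one loop. Equation (4) is then BP with the node belief damped by the factor $1/(n_i+1)$ and with the messages computed from this damped belief. The familiar contraction condition for BP is $(\max_in_i-1)\tanh J<1$ [9]. By contrast, Theorem 3 places no condition on the degrees. For example, one sweep suffices on the complete graph with couplings $\pm\beta/\sqrt N$, for every $\beta$, once $N\ge81\beta^2$.

A different single loop appears in equation (45) of [16], where the outer loop is collapsed to exhibit a resemblance to BP. When all $n_i\ge2$ it reads, up to constants,

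$$2\lambda_{ji}^+=\lambda_{ji}+\frac1{n_i-1}\sum_k\lambda_{ki}+\log m_{ji}.$$

Under parallel updates, *every fixed point of this iteration is unstable*. The derivative of $\log m_{ji}$ is minus a conditional expectation under $b_{ij}$. So the linearization is self-adjoint when each perturbation of $\lambda_{ji}$ is measured by its variance under $b_i$. Adding the same nonconstant function to all the multipliers at one node $i$ gives the Rayleigh quotient $1+1/(2n_i-2)>1$.

### 6.2 Earlier Work

Heskes [4] related BP to a double-loop algorithm with a shortened inner loop, and showed that Bethe minima can be unstable for BP. Convergence without an inner loop has been proved for other algorithms. Shin [10] analyzes a gradient method for binary models, with a bound exponential in the maximum degree. Khoo, Tang and Toh [6] develop a Bregman alternating direction method. Neither result concerns truncation of the double loop.

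Several of our tools have earlier sources:

- The constant $\rho$ is Birkhoff's contraction coefficient, which Franklin and Lorenz [3] used to bound Sinkhorn's algorithm for one matrix. Corollary 1 gives an entropy bound for any network of matrices whose shared marginals are unknown.
- For $\delta=0$, equation (6) is Csiszár's Pythagorean identity [2].
- Replacing edge beliefs by $\hat b$ follows Welling and Teh [13].
- Combining an outer objective with an inner error is standard in two-time-scale minimax methods [8].

## 7 Conclusion

The inner loop of the double-loop algorithm can be stopped after a number of sweeps that depends only on the strongest edge. With capped outer steps this number is $\Theta(e^{2J})$. With the original outer step it lies between constant multiples of $e^{2J}$ and $Je^{2J}$ for large $J$. No constant number works for all models, even on trees.

We have not decided whether the extra factor $J$ is needed for the original outer step. Our proofs cover positive pairwise potentials and node-by-node inner updates. They do not cover the Kikuchi free energy, or the schedule of [16] that changes one multiplier at a time.
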